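\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Retraining as an Intervention: Accuracy-Trained LLM Detectors\\ are Minimax Optimal for Reducing LLM Usage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions deploy LLM detectors to reduce LLM usage. They do not observe usage, however, and a fixed detector can be evaded or can even increase it. We determine how well an institution can do. In our model, users differ in their own writing, choose how much work to give to an LLM, and post-process the result. The institution uses any no-regret algorithm to keep retraining its detector to distinguish current outputs from a pre-LLM corpus. We prove that this procedure, which uses no usage labels, brings average usage within an explicit factor $\rho(k)\sim k/\ln k$ of the usage under the best detector designed with full knowledge of the population. Here $k$ compares how much the choice of detector can move the price of LLM usage with how widely the savings from usage are spread. When editing costs satisfy the triangle inequality, the comparison is with all detectors. For arbitrary costs there is an additive term, which is necessary. The factor is exactly minimax optimal: for every $k$, no procedure without usage labels improves on it. Under the Unique Games Conjecture, no polynomial-time algorithm achieves $\rho(k)-2$ even with full knowledge. Under large penalties, retraining also pushes detection accuracy to chance, so a detector that seems to have lost the arms race can be a near-optimal deterrent.
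\end{abstract}

\section{Introduction}

Schools, conferences and funders screen submissions with LLM detectors, and readers screen them informally for tell-tale words. The aim is often to change how the text is produced. Jagadeesan, Hashimoto and Kleinberg \cite{JHK} formalized this view of detection as an intervention. In their model a user chooses how much work to delegate to an LLM and how to post-process the output. They showed that a fixed threshold detector can make some users delegate more and can lower quality, even as the detected attribute falls.

This leaves open what an institution should do. Designing a detector to minimize usage seems to require knowing what each user would write unaided, what the LLM saves them, and what evasion costs them. The institution knows none of this. It cannot tune the detector by trial and error either, because it never sees usage. What it can measure is how well a detector separates today's submissions from text written before LLMs, and the results of \cite{JHK} suggest that success on the detected attribute says little about usage.

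In this work, we show that this measurable objective is the right one in the worst case, provided that it is pursued by continual retraining. Our model (Section~\ref{sec:model}) contains that of \cite{JHK}. It also allows arbitrary outputs and detector classes, secret randomization, non-separable quality, and editing costs that depend on the user and on the origin of the text. For $k\ge0$, let $s=s(k)\ge 0$ solve $e^s=1+s+k$, and put
\begin{equation}\label{eq:rho}
\rho(k)=\frac{e^s}{1+s}=1+\frac{k}{1+s}.
\end{equation}
Thus $\rho(0)=1$, $\rho(1)\approx1.47$, $\rho(10)\approx3.77$, and $\rho(k)\sim k/\ln k$ as $k\to\infty$. In our results $k=L/\sigma$, where $L$ bounds how far a change of detector can raise the price of a unit of LLM usage, and $\sigma$ measures the spread of the savings from usage.

\begin{itemize}[leftmargin=*]
\item \textbf{LLM usage:} No-regret retraining achieves at most $\rho(k)$ times the usage of any benchmark detector, plus a term for the benchmark's incentive to edit unaided text (Section~\ref{sec:usage}; Theorem~\ref{thm:main}). If editing costs satisfy the triangle inequality, this term disappears and $L$ is at most the cost of rewriting between one's own text and the LLM's (Corollaries~\ref{cor:edit} and~\ref{cor:jhk}). A second bound needs no distributional assumption (Theorem~\ref{thm:free}).
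\item \textbf{Other interventions:} No procedure without usage labels beats $\rho(k)$, even with unlimited data, experiments and computation (Section~\ref{sec:lower}; Theorem~\ref{thm:lower}). The additive term cannot be dropped (Proposition~\ref{prop:B}). With full knowledge of the population, achieving $\rho(k)-2$ is Unique-Games-hard (Theorem~\ref{thm:hard}).
\item \textbf{Quality and detected attributes:} Every attribute that the detector class can express falls back toward its pre-LLM level, at a rate inversely proportional to the penalty (Section~\ref{sec:attr}; Proposition~\ref{prop:attr}). This includes quality, if the class can express it.
\end{itemize}

Taken together, these results identify the best guarantee available to an institution that cannot see LLM usage, and show that ordinary accuracy training attains it.

\subsection{Related Work}

\paragraph{LLM detection.} The closest work is \cite{JHK}, which analyzes a given detector and does not treat the design problem. Ren, Raghavan and Garg \cite{RRG} show empirically that detectors adapted on unlabeled current text withstand humanizers that defeat fixed detectors. Their objective is accuracy, as is that of the known limits on detection \cite{Sad}. We ask what training on unlabeled text does to usage, when users see each detector before they act.

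\paragraph{Strategic classification and performative prediction.} Post-processing follows Hardt et al.\ \cite{Hardt}. Perdomo et al.\ \cite{Perdomo} show that fixed points of retraining are near-optimal for the training loss when that loss is strongly convex and responses are weak. In general they can be far from optimal \cite{Miller}. Farina and Perdomo \cite{FP} show that no-regret learners reach stable mixtures for arbitrary responses, and Lemma~\ref{lem:hedge} is an instance of their argument. Our guarantee concerns a different metric from the training loss, one that is never observed.

\paragraph{Prediction and deterrence.} It is known that catching offenders and minimizing offenses are different objectives \cite{Persico,Jung,PP}. Ebrahimi and Franceschetti \cite{EF} study deterrence when audits can verify behavior. We give a tight bound on the gap between accuracy and deterrence when behavior is never verified. We are not aware of an earlier such bound.

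\paragraph{Techniques.} Adversarial classification games can be strategically zero-sum \cite{DLM}, and online learning can find incentives that induce a target behavior \cite{RUW,BPS}. Both ideas underlie our use of the pre-LLM corpus. The upper bound combines them with the envelope formula \cite{Myerson} in the manner of smoothness arguments \cite{Rough}, and Theorem~\ref{thm:free} is a resource augmentation bound in the spirit of \cite{RT}. That the triangle inequality lets a designer remove manipulation is a revelation principle \cite{KC}. Our hardness result is a reduction from a theorem of Svensson \cite{Sve}.

\section{Model}\label{sec:model}

\subsection{Outputs and Detectors}

Outputs lie in a space $\cZ$. A \emph{detector} is a function $f:\cZ\to[0,1]$ giving the probability that an output is flagged. Flagged users pay a penalty $\Penalty$\footnote{Graded sanctions and secret random choices among classifiers are both detectors in this sense.}, which we denote by $\beta>0$. The institution chooses from a convex class $\cF$ of detectors.

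\subsection{User Types and Workflow Decisions}

A user's type $(h,W,\gamma)$ has three parts:
\begin{itemize}[leftmargin=*,nosep]
\item The \emph{unaided output} $h\in\cZ$.
\item A set $W$ of \emph{workflows}. Each $w\in W$ has an LLM usage $\alpha(w)\in[0,1]$, a final output $z(w)$, and a value $v(w)$, which accounts for quality and editing costs. One workflow has $\alpha=0$, $z=h$ and $v=0$. All workflows with $\alpha=0$ have $v\le0$.
\item The \emph{savings} $\gamma\in\mathbb R$ per unit of LLM usage.
\end{itemize}
Facing $f$, the user maximizes
\[
v(w)+\gamma\,\alpha(w)-\beta f(z(w)).
\]
We assume that maximizers exist for every $\gamma$ and every detector considered, and that all choices are measurable. Ties are broken arbitrarily. A \emph{population} is a distribution over types. We write $z_f$ for the output under $f$, and $U(f)$ for the expected usage. We write $U^{+r}(f)$ for the expected usage when every $\gamma$ is raised by $r$, and $\OPT$ for the infimum of $U$ over all detectors.

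\subsection{Retraining}

The institution has a pre-LLM corpus, distributed as $h$. In round $\tau=1,\dots,T$ it deploys $f_\tau\in\cF$, and then sees the output of a fresh user and an independent text from the corpus. Define the \emph{advantage}
\[
A(g;f)=\E\,g(z_f)-\E\,g(h).
\]
Then $(1+A(g;f))/2$ is the balanced accuracy of $g$ at telling outputs induced by $f$ from the corpus. The institution's \emph{regret} is
\[
\Reg=\sup_{g\in\cF}\ \frac1T\sum_{\tau=1}^T\big[A(g;f_\tau)-A(f_\tau;f_\tau)\big].
\]
Standard algorithms make it small while knowing nothing about the users. If $\cF$ is the convex hull of $N$ classifiers, exponential weights gives $\E\,\Reg\le3\sqrt{2\ln N/T}$ (Lemma~\ref{lem:hedge}).

\subsection{Prices, Leverage and Dispersion}

For a usage level $\alpha$ available to a user, let $\phi_f(\alpha)=\sup\{v(w)-\beta f(z(w)):\alpha(w)=\alpha\}$. The \emph{price} of that usage level is $p_f(\alpha)=\phi_f(0)-\phi_f(\alpha)$. It includes penalties, evasion costs and changes in quality.

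\paragraph{Leverage.} A detector $f^*\in\cF$ has \emph{leverage at most $L\ge0$} if
\[
p_f(\alpha)-p_{f^*}(\alpha)\le L\alpha\qquad\text{for all $f\in\cF$, all users, and all available $\alpha$.}
\]
So $L=0$ when $f^*$ is the harshest detector for everyone at once. Usually no such detector exists, because a feature of one user's LLM text is a feature of another user's own text. If usage is all-or-nothing, then $L=2\beta$ is always valid.

\paragraph{Editing incentive.} The quantity $b_f=\phi_f(0)+\beta f(h)$ is what a user gains by post-processing their unaided output. Let $B(f)=\E\,b_f$. Since $0\le b_f\le\beta f(h)$, it is at most $\beta$ times the false positive rate.

\paragraph{Dispersion.} A population is \emph{$\sigma$-dispersed} if $\gamma=\gamma_0+\sigma\xi$, where $\xi$ is a standard exponential independent of $(h,W,\gamma_0)$. The joint law of $(h,W,\gamma_0)$ is arbitrary. It suffices that, given $(h,W)$, the savings have a density $q$ with $q(x)e^{x/\sigma}$ nondecreasing (Lemma~\ref{lem:disp}). Examples are exponential, logistic, Laplace and Gumbel noise of scale at least $\sigma$.

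\subsection{Illustrative Examples}

\begin{example}[The model of \cite{JHK}]\label{ex:jhk}
Here $\cZ=\mathbb R^D$, and a user has an LLM output $\ell$ with $\ell_1>h_1$. A workflow is a pair $(\alpha,z)$ with $z\le m(\alpha)=\alpha\ell+(1-\alpha)h$ coordinatewise. Its value is $Q(z)-Q(h)-C(m(\alpha),z)$, where the quality $Q$ and the cost $C$ are separable, and any edit costs more than the quality it adds. The detectors studied there are $1[z_1>\nu]$.
\end{example}

\begin{example}[Drafts and edits]\label{ex:edit}
Each user has a set of drafts $m\in\cZ$, with usage $\alpha(m)$ and value $u(m)$. The only draft with zero usage is $h$, and $u(h)=0$. A draft can be edited into $z$ at net cost $c(m,z)\in[0,\infty]$, giving value $u(m)-c(m,z)$. The cost is common to all users and satisfies $c(x,x)=0$ and $c(x,z)\le c(x,y)+c(y,z)$. The triangle inequality is automatic if users may edit in several passes. We say that the \emph{rewriting cost is at most $L$} if every draft of every user satisfies
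\[
\min\{\beta,c(m,h)\}+\min\{\beta,c(h,m)\}\le L\,\alpha(m).
\]
\end{example}

\section{Impact on LLM Usage}\label{sec:usage}

Retraining rewards the detector for catching users, and deterred users are not caught. One might therefore expect it to deter poorly. This section shows that it approximates the best deterrent. Write $\bar U$, $\bar B$ and $\bar f$ for the averages of $U(f_\tau)$, $B(f_\tau)$ and $f_\tau$ over the $T$ rounds.

\subsection{Guarantee against any benchmark}

\begin{theorem}\label{thm:main}
Suppose that the population is $\sigma$-dispersed and that $f^*\in\cF$ has leverage at most $L$. Let $k=L/\sigma$ and $s=s(k)$. Then every sequence $f_1,\dots,f_T\in\cF$ satisfies
\begin{equation}\label{eq:main}
\bar U\ \le\ \rho(k)\,U(f^*)+\frac{B(f^*)-\bar B+\beta\,\Reg}{(1+s)\,\sigma}.
\end{equation}
Moreover, the single detector $\bar f$ satisfies $U(\bar f)\le\bar U+\sqrt{2\beta\,\Reg/\sigma}$.
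\end{theorem}

The algorithm does not need to know $L$ or $\sigma$, so one run competes with all benchmarks at once. The second statement lets the institution stop retraining and freeze $\bar f$. With $T=1$ the theorem gives a certificate: a detector that is nearly the most accurate one on the outputs it induces is an approximately optimal deterrent.

\paragraph{Proof sketch of Theorem~\ref{thm:main}.} Call a user's gain over submitting $h$ their \emph{rent}. Low regret says that $f^*$ would not have charged the observed outputs more, relative to the corpus, than the deployed detectors did. So users could keep their observed workflows under $f^*$ and, on average, keep their rent. Now imagine raising all savings by $s\sigma$. By keeping those workflows, users would gain $s\sigma\bar U$. But rent under $f^*$ grows at the rate of usage under $f^*$, and dispersion lets that usage grow at most exponentially. Leverage bounds the initial difference in rents, and the choice $e^s=1+s+k$ cancels it. The proof is in Appendix~\ref{app:usage}.

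\medskip
Without dispersion, retraining competes with a benchmark that faces slightly more tempted users.

\begin{theorem}\label{thm:free}
For any population, any $r>0$, and any $f^*\in\cF$ with leverage at most $L$,
\[
\bar U\ \le\ \Big(1+\frac Lr\Big)U^{+r}(f^*)+\frac{B(f^*)-\bar B+\beta\,\Reg}{r}.
\]
\end{theorem}

\paragraph{Illustrative example.} Accuracy at the time of training is not enough.

\begin{example}
Let $\cZ=\{o,x,y\}$, and let $\cF$ contain all detectors. Every user has $h=o$ and $\gamma=\sigma\xi$. Full LLM usage produces either $x$ at value $0$, or a humanized version $y$ at value $-\eta$, where $0<\eta<\beta$. With no detector everyone submits $x$, and $1_{\{x\}}$ is perfectly accurate. Deploying it moves users to $y$. Refitting on the latest round alone, with ties broken toward flagging less, gives $1_{\{y\}}$ and moves them back. Usage never falls below $e^{-\eta/\sigma}$. The benchmark $1_{\{x,y\}}$ has $L=0$ and $B=0$, so no-regret retraining reaches the optimum $e^{-\beta/\sigma}$.
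\end{example}

\subsection{Guarantee against all detectors}

Under the triangle inequality, every detector can be replaced by one that induces the same usage and has no editing incentive.

\begin{corollary}\label{cor:edit}
In Example~\ref{ex:edit}, let $\cZ$ be finite and let $\cF$ contain all detectors. If the population is $\sigma$-dispersed and the rewriting cost is at most $L$, then
\[
\bar U\le\rho(L/\sigma)\,\OPT+\beta\,\Reg/\sigma.
\]
\end{corollary}

\begin{corollary}\label{cor:jhk}
In Example~\ref{ex:jhk}, confine first coordinates to a compact interval. Suppose that the net cost $c(x,y)=C_1(x,y)+Q_1(x)-Q_1(y)$, for $y\le x$, is finite, is $\Lambda$-Lipschitz in $x$, and satisfies the triangle inequality. Suppose that $\ell_1-h_1\le\Delta$ for all users and that the population is $\sigma$-dispersed. Let $\cF$ consist of the $(\Lambda/\beta)$-Lipschitz detectors of $z_1$. Then every nondecreasing, lower semicontinuous detector $g$ of $z_1$ satisfies
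\[
\bar U\le\rho(2\Lambda\Delta/\sigma)\,U(g)+\beta\,\Reg/\sigma.
\]
\end{corollary}

The benchmarks in Corollary~\ref{cor:jhk} include every threshold, every lottery over thresholds, and no detector at all. Its hypotheses cover the costs that \cite{JHK} use to exhibit increased usage (Appendix~\ref{app:cor}).

\paragraph{Implications for institutions.} An institution does not need a model of its users to deter them approximately optimally. It needs a representative pre-LLM corpus, and it needs to keep its detector accurate on the outputs that the detector itself induces. When editing costs are finite, the factor can be bounded independently of the penalty. It depends on the cost of rewriting LLM text, measured against the spread in the time that the LLM saves.

\section{Limits of Other Interventions}\label{sec:lower}

An institution could do far more than retrain. It could experiment with detectors and estimate how users respond, or it could buy usage labels. We show that the first cannot improve the guarantee, and that the second can barely improve it in polynomial time.

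\subsection{Without usage labels}

A \emph{label-free procedure} is any randomized rule for deploying detectors that depends on the population only through the distribution of $h$ and the distributions of $z_f$ for detectors $f$. It may know all of these exactly, as well as $\beta$, $\sigma$, $L$ and the editing costs.

\begin{theorem}\label{thm:lower}
Fix $k>0$ and $\epsilon>0$. There is a finite family of $1$-dispersed populations in the setting of Example~\ref{ex:edit}, with common finite $\cZ$, $c$ and $\beta$, such that the following hold when $\cF$ contains all detectors.
\begin{enumerate}[nosep]
\item Each population has a detector $f^*$ with leverage at most $k$, $B(f^*)=0$, and $U(f^*)\le1/\rho(k)+\epsilon$.
\item For every label-free procedure and every $T$, some population has $\E\,\bar U\ge1-\epsilon$.
\end{enumerate}
If $k\ge4$, the rewriting cost is also at most $k$. For all $L,r>0$, the factor $1+L/r$ in Theorem~\ref{thm:free} is likewise the best possible for label-free procedures.
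\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower} show that the minimax ratio is exactly $\rho(k)$ and that every no-regret algorithm attains it.

\paragraph{Proof sketch of Theorem~\ref{thm:lower}.} We build $n$ populations that produce the same outputs under every detector, and that differ in which draft is the user's own. Any detector then leaves usage near $1$ in most of them. In population $j$, the LLM raises the $j$th feature by $s$ for most users and lowers it by $k$ for the rest. These shifts form a rotation of a circle of length $k+s$, so the corpus is the same for every $j$. An informed designer penalizes feature $j$, gives up on the minority, and deters the others. The proof is in Appendix~\ref{app:lower}.

\medskip
The term $B(f^*)$ is also unavoidable.

\begin{proposition}\label{prop:B}
For all $\beta,\sigma,\epsilon>0$, there is a finite family of $\sigma$-dispersed populations, each with a detector $f^*$ of leverage $0$, $B(f^*)=\beta$ and $U(f^*)\le e^{-\beta/\sigma}$, such that every label-free procedure has $\E\,\bar U\ge1-\epsilon$ on one of them.
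\end{proposition}

Taking $\beta/\sigma$ large rules out a purely multiplicative guarantee for arbitrary costs. Taking it small shows that the coefficient $1/\sigma$ of $B(f^*)$ in \eqref{eq:main} is optimal at $L=0$.

\subsection{With full knowledge of the population}

\begin{theorem}\label{thm:hard}
Fix a rational $k\ge7$, and assume the Unique Games Conjecture.\footnote{A proof of the conjecture was announced in \cite{UG}. We keep it as a hypothesis.} There is $\epsilon>0$ for which the following is NP-hard. The input is a finite output space and an explicitly listed $1$-dispersed population, in which every detector has leverage at most $k$ and $B=0$. The task is to find a detector with usage at most $(\rho(k)-2)\,\OPT+\epsilon$.
\end{theorem}

On these inputs, simulated retraining finds a detector with expected usage at most $\rho(k)\OPT+\epsilon$ in polynomial time, by Theorem~\ref{thm:main} and Lemma~\ref{lem:hedge}.

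\paragraph{Proof sketch of Theorem~\ref{thm:hard}.} Outputs are the vertices of a directed graph, and the LLM moves a user along an arc. Deterrence requires the penalty to increase along all of a user's arcs. Because the penalty is bounded, the deterred users cannot form a long path. Finding a large set of vertices with no long path is hard \cite{Sve}.

\paragraph{Implications for institutions.} In the worst case, the gap between retraining and the ideal detector is not caused by optimizing accuracy. Every label-free method has the same gap. Closing it substantially requires information about usage, and also either additional structure or superpolynomial computation.

\section{Impact on Quality and Detected Attributes}\label{sec:attr}

For a fixed detector, \cite{JHK} prove that the detected attribute rises when LLMs arrive and falls under detection. Under retraining, the fall extends to every attribute in the class. Let $\Gamma=\E\sup_w[v(w)+\gamma\alpha(w)]$ be the average gain from the LLM when there is no detector.

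\begin{proposition}\label{prop:attr}
For every population and every $g\in\cF$,
\[
\frac1T\sum_{\tau=1}^T\E\,g(z_{f_\tau})-\E\,g(h)\ \le\ \frac\Gamma\beta+\Reg .
\]
If also $1-g\in\cF$, the same bound holds for the absolute value of the left side.
\end{proposition}

\paragraph{Implications for institutions.} Take the setting of Corollary~\ref{cor:edit} with a large penalty and a long horizon. No classifier then does much better than chance on the pooled outputs, and yet usage is within $\rho(k)$ of optimal. Low accuracy is therefore not evidence that detection has failed. It is not evidence that usage has stopped either, since users may edit LLM drafts into their own voice. Taking $g$ to be a quality score in $[0,1]$ shows a cost of retraining: average quality returns to its pre-LLM level, whether the LLM had lowered it or raised it.

\section{Discussion}

We asked how much an institution can reduce LLM usage without observing it. The worst-case answer is a factor $\rho(k)$ from the fully informed optimum, and no-regret training for accuracy achieves it.

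\paragraph{Model discussion and limitations.} The guarantee concerns average usage. Individual users may still increase their usage, as in \cite{JHK}. The lower bounds give users several drafts, and we do not claim that $\rho$ is tight in the one-dimensional setting of Corollary~\ref{cor:jhk}. Users best respond to the current flag probabilities and do not try to influence future detectors. The corpus must represent unaided writing, which can drift \cite{RRG}. An error of $\delta$ in total variation adds at most $2\delta$ to the regret. Finally, our objective does not count false accusations. A cap on the false positive rate is a linear constraint and can be built into $\cF$, in which case the benchmark obeys the same cap.

\appendix

\section{Key objects and auxiliary lemmas}

\paragraph{The rent.} Fix $(h,W)$ and define
\[
R_f(\gamma)=\max_{w\in W}\big[v(w)+\gamma\alpha(w)-\beta f(z(w))\big]+\beta f(h)=b_f+\max_\alpha\,[\gamma\alpha-p_f(\alpha)].
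\]
As a maximum of affine functions, it is convex in $\gamma$ and in $f$. The usage $a_f(\gamma)$ of any best response is a subgradient in $\gamma$. Hence $a_f$ is nondecreasing, it is unique for all but countably many $\gamma$, and
\begin{equation}\label{eq:env}
R_f(\gamma')-R_f(\gamma)=\int_\gamma^{\gamma'}a_f(x)\,dx.
\end{equation}
For detectors $f$ and $g$, let $D_{g,f}=\beta\,[(g-f)(z_f)-(g-f)(h)]$. Its expectation is $\beta[A(g;f)-A(f;f)]$, so
\begin{equation}\label{eq:D}
\frac1T\sum_\tau\E\,D_{g,f_\tau}\le\beta\,\Reg\qquad\text{for all } g\in\cF.
\end{equation}

\begin{lemma}\label{lem:rent}
For every user, all $f,g\in\cF$, and all $r\in\mathbb R$,
\begin{equation}\label{eq:rp}
R_g(\gamma+r)\ge R_f(\gamma)+r\,a_f(\gamma)-D_{g,f}.
\end{equation}
If $f^*$ has leverage at most $L$, then for every $\gamma$,
\begin{equation}\label{eq:lev}
R_{f^*}(\gamma)-R_f(\gamma)\le b_{f^*}-b_f+L\,a_{f^*}(\gamma).
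\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:rp}, evaluate the objective defining $R_g(\gamma+r)$ at the workflow chosen under $f$ with savings $\gamma$. For \eqref{eq:lev}, put $\alpha=a_{f^*}(\gamma)$. Then
\[
R_{f^*}(\gamma)-b_{f^*}=\gamma\alpha-p_{f^*}(\alpha)\le\gamma\alpha-p_f(\alpha)+L\alpha\le R_f(\gamma)-b_f+L\alpha.\qedhere
\]
\end{proof}

\paragraph{The envelope.} In Example~\ref{ex:edit}, let $\Phi_f(x)=\inf_z[\beta f(z)+c(x,z)]$ be the least total cost of submitting from draft $x$, and let $\hat f=\Phi_f/\beta$.

\begin{lemma}\label{lem:env}
In Example~\ref{ex:edit}, the following hold for all detectors $f$ and $g$.
\begin{enumerate}[label=(\roman*),nosep]
\item $0\le\Phi_f\le\beta f$ and $\Phi_f(x)-\Phi_f(y)\le\min\{\beta,c(x,y)\}$.
\item $\Phi_{\hat f}=\Phi_f$ and $B(\hat f)=0$. In a dispersed population, $U(\hat f)=U(f)$.
\item $p_f(\alpha)-p_g(\alpha)\le\sup_{m:\,\alpha(m)=\alpha}\big\{[\Phi_f(m)-\Phi_f(h)]-[\Phi_g(m)-\Phi_g(h)]\big\}$.
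\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the choice $z=x$ and the triangle inequality. It gives $\inf_z[\Phi_f(z)+c(x,z)]=\Phi_f(x)$, that is, $\Phi_{\hat f}=\Phi_f$. Next,
\[
\phi_f(\alpha)=\sup_{m:\,\alpha(m)=\alpha}[u(m)-\Phi_f(m)],\qquad \phi_f(0)=-\Phi_f(h).
\]
This gives (iii), $b_{\hat f}=0$ and $p_{\hat f}=p_f$. So $R_{\hat f}-R_f$ is constant in $\gamma$, and $a_{\hat f}=a_f$ for all but countably many $\gamma$.
\end{proof}

\begin{lemma}\label{lem:hedge}
If $\cF$ is the convex hull of $N$ detectors, exponential weights achieves $\E\,\Reg\le3\sqrt{2\ln N/T}$.
\end{lemma}
\begin{proof}
Let $z_\tau$ and $h_\tau$ be the two samples of round $\tau$, and give $g$ the reward $r_\tau(g)=g(z_\tau)-g(h_\tau)\in[-1,1]$. Put $X_\tau(g)=r_\tau(g)-r_\tau(f_\tau)\in[-2,2]$. Exponential weights ensures $\sum_\tau X_\tau(g)\le\sqrt{2T\ln N}$ for each of the $N$ detectors \cite[Theorem 2.2]{CBL}. Given the past, $X_\tau(g)$ has mean $A(g;f_\tau)-A(f_\tau;f_\tau)$. By Hoeffding's lemma, the expected maximum of the $N$ martingale deviations is at most $2\sqrt{2T\ln N}$. Linearity in $g$ extends the bound to $\cF$.
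\end{proof}

For all detectors on a finite $\cZ$, we have $N=2^{|\cZ|}$, and the weights factor over outputs, so a round takes time $O(|\cZ|)$. For the Lipschitz class of Corollary~\ref{cor:jhk}, running the algorithm on a finite $\delta$-net in the supremum norm adds at most $2\delta$ to the regret.

\begin{lemma}\label{lem:disp}
If $\gamma$ has a density $q$ with $q(x)e^{x/\sigma}$ nondecreasing, then it has the law of an independent sum $\gamma_0+\sigma\xi$.
\end{lemma}
\begin{proof}
Let $M(x)=\sigma q(x)e^{x/\sigma}$, taken right-continuous. Since $q$ is integrable, $M(-\infty)=0$. The convolution of the measure $e^{-y/\sigma}dM(y)$ with the law of $\sigma\xi$ has density $\sigma^{-1}e^{-x/\sigma}M(x)=q(x)$. That measure therefore has mass one, and we take it as the law of $\gamma_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:usage}}\label{app:usage}

\subsection{Proof of Theorem~\ref{thm:main}}

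\paragraph{The bound \eqref{eq:main}.} Dividing all utilities by $\sigma$, we may assume that $\sigma=1$ and $L=k$. Fix $f\in\cF$ and condition on $(h,W,\gamma_0)$. Write $R(x)=R_f(\gamma_0+x)$ and $a(x)=a_f(\gamma_0+x)$, and define $R^*$ and $a^*$ in the same way for $f^*$. For now, expectations are over $\xi$ only. By \eqref{eq:env},
\begin{equation}\label{eq:one}
\E R(\xi)=R(0)+\int_0^\infty a(x)e^{-x}\,dx=R(0)+\E\,a(\xi).
\end{equation}
Similarly, since $\Pr[\xi+s>x]=\min\{1,e^{s-x}\}$,
\begin{align}
\E R^*(\xi+s)&=R^*(0)+e^s\,\E\,a^*(\xi)-\int_0^sa^*(x)\,(e^{s-x}-1)\,dx\notag\\
&\le R^*(0)+e^s\,\E\,a^*(\xi)-k\,a^*(0).\label{eq:two}
\end{align}
The inequality uses that $a^*$ is nondecreasing and that $\int_0^s(e^{s-x}-1)\,dx=e^s-1-s=k$. By \eqref{eq:rp} with $g=f^*$ and $r=s$,
\[
\E R(\xi)+s\,\E\,a(\xi)\le\E R^*(\xi+s)+\E\,D_{f^*,f}.
\]
Substituting \eqref{eq:one} and \eqref{eq:two} gives
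\[
(1+s)\,\E\,a(\xi)\le e^s\,\E\,a^*(\xi)+\big[R^*(0)-R(0)-k\,a^*(0)\big]+\E\,D_{f^*,f}.
\]
By \eqref{eq:lev} at $\gamma_0$, the bracket is at most $b_{f^*}-b_f$. All remaining terms are bounded, so we may average over $(h,W,\gamma_0)$:
\[
(1+s)\,U(f)\le e^s\,U(f^*)+B(f^*)-B(f)+\E\,D_{f^*,f}.
\]
Average over $f=f_1,\dots,f_T$, apply \eqref{eq:D}, and divide by $1+s$.

\paragraph{The detector $\bar f$.} Let $r\ge0$. Apply \eqref{eq:rp} with $g=\bar f$, $f=f_\tau$ and shift $-r$, and average over $\tau$. By convexity of the rent in $f$,
\[
R_{\bar f}(\gamma)-R_{\bar f}(\gamma-r)\le\frac1T\sum_\tau\big[r\,a_{f_\tau}(\gamma)+D_{\bar f,f_\tau}\big].
\]
Take expectations, and use \eqref{eq:env} and \eqref{eq:D}:
\begin{equation}\label{eq:avg}
\int_0^r\E\,a_{\bar f}(\gamma-x)\,dx\le r\,\bar U+\beta\,\Reg.
\end{equation}
The case $r=0$ shows that $\Reg\ge0$ in every population. Conditional on $\sigma\xi>x$, the variable $\sigma\xi-x$ has the law of $\sigma\xi$. Hence
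\[
\E\,a_{\bar f}(\gamma-x)\ge e^{-x/\sigma}U(\bar f)\ge U(\bar f)-x/\sigma.
\]
So \eqref{eq:avg} gives $U(\bar f)\le\bar U+r/(2\sigma)+\beta\,\Reg/r$ for every $r>0$. Optimizing over $r$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:free}}

Fix a user and $f\in\cF$. By \eqref{eq:rp}, then \eqref{eq:env} and \eqref{eq:lev}, and the monotonicity of $a_{f^*}$,
\begin{align*}
r\,a_f(\gamma)&\le\big[R_{f^*}(\gamma+r)-R_{f^*}(\gamma)\big]+\big[R_{f^*}(\gamma)-R_f(\gamma)\big]+D_{f^*,f}\\
&\le(r+L)\,a_{f^*}(\gamma+r)+b_{f^*}-b_f+D_{f^*,f}.
\end{align*}
Average over users and rounds, and apply \eqref{eq:D}.\qed

\subsection{Proofs of Corollaries~\ref{cor:edit} and~\ref{cor:jhk}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:edit}]
By Lemma~\ref{lem:env}(i) and (iii), every detector has leverage at most $L$. Given a detector $g$, apply Theorem~\ref{thm:main} with $f^*=\hat g$. By Lemma~\ref{lem:env}(ii), $U(f^*)=U(g)$ and $B(f^*)=0$. Since $\bar B\ge0$ and $\Reg\ge0$, taking the infimum over $g$ gives the claim.
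\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jhk}]
Edits to other coordinates have nonnegative net cost and do not affect detection, so we may ignore them. We are then in Example~\ref{ex:edit}, with $u(m)=Q(m)-Q(h)$ and $c(x,y)=\infty$ for $y>x$. Let $x<x'$ be first coordinates. Every target available from $x$ is available from $x'$, so every detector $f$ of $z_1$ satisfies
\begin{equation}\label{eq:up}
\Phi_f(x')-\Phi_f(x)\le\Lambda(x'-x).
\end{equation}
For the reverse direction, consider $g$ and a target $y\le x'$. If $y\le x$, then $\Phi_g(x)\le\beta g(y)+c(x',y)+\Lambda(x'-x)$. If $y>x$, then $\Phi_g(x)\le\beta g(x)\le\beta g(y)+c(x',y)$, since $g$ is nondecreasing. Minimizing over $y$ gives
\begin{equation}\label{eq:down}
\Phi_g(x)-\Phi_g(x')\le\Lambda(x'-x).
\end{equation}
By \eqref{eq:up} and \eqref{eq:down}, $\hat g\in\cF$. Since $m_1(\alpha)-h_1\le\alpha\Delta$, the same inequalities and Lemma~\ref{lem:env}(ii) and (iii) show that $\hat g$ has leverage at most $2\Lambda\Delta$. Apply Theorem~\ref{thm:main} with $f^*=\hat g$ as before.
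\end{proof}

The net cost in \cite[Proposition 1]{JHK} is $c(x,y)=k_3(1-e^{y-x})/(1+e^x)+k_4(x-y)^2$, with $k_3>0$ and $k_4>0$ small. For $x\ge y\ge z$,
\[
c(x,y)+c(y,z)-c(x,z)\ge\frac{k_3(1-e^{y-x})(1-e^{z-y})}{1+e^x}-2k_4(x-y)(y-z).
\]
On a compact interval this is nonnegative once $k_4$ is small enough, so Corollary~\ref{cor:jhk} applies.

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.} Fix $L,d,\sigma>0$ with $d/L$ rational, and an integer $n\ge2$. Put $\beta=L+d$, and choose $\delta>0$ such that $d$ and $L$ are multiples of $\delta$. Let
\[
\cZ=\{0,\delta,\dots,\beta-\delta\}^n,\qquad c(y,y')=\max_l\,(y_l-y'_l)^+ .
\]
This cost satisfies the triangle inequality. Draw $x$ uniformly from $\cZ$, and draw independent standard exponentials $\xi_0,\dots,\xi_n$. Let $y^0=x$. For $i\in[n]$, let $y^i$ be $x$ with its $i$th coordinate lowered by $d$ modulo $\beta$. Let
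\[
I=\{0\}\cup\{i\in[n]:x_i\ge d\}.
\]
In population $j\in[n]$, the user has $h=y^j$. For each $i\in I\setminus\{j\}$ they have a draft $y^i$ with usage $1$ and value $-\sigma\xi_i$. Their savings are
\[
\gamma=\begin{cases}\sigma\xi_j&\text{if } j\in I,\\ \sigma\xi_j+\sigma\xi_0+\beta&\text{if } j\notin I.\end{cases}
\]
Each population is $\sigma$-dispersed, because $\xi_j$ appears nowhere else in the type. Ties between edits are broken by a fixed order on $\cZ$. Subscripts on $U$ refer to the population.

\paragraph{The populations are indistinguishable.} In each population, $h$ is uniform on $\cZ$. Fix any detector $f$, and subtract $\gamma$ from all of a user's utilities. After the best edit, each draft $y^i$ with $i\in I$ has utility $-\sigma\xi_i-\Phi_f(y^i)$. This includes the unaided draft when $j\in I$. When $j\notin I$, the unaided draft has utility at most $-\sigma\xi_j-\sigma\xi_0-\beta$, which is almost surely below that of $y^0$. So in every population the user starts from the draft with index
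\[
i_f=\operatorname*{argmax}_{i\in I}\,\big[-\sigma\xi_i-\Phi_f(y^i)\big],
\]
which is almost surely unique and does not depend on $j$. The law of $z_f$ is therefore the same in all populations. A user in population $j$ is unaided exactly when $i_f=j$, so
\begin{equation}\label{eq:sym}
\frac1n\sum_jU_j(f)=1-\frac1n\sum_j\Pr[i_f=j]\ge1-\frac1n.
\end{equation}
A label-free procedure deploys detectors with the same law in all populations. By \eqref{eq:sym}, one of them has $\E\,\bar U\ge1-1/n$.

\paragraph{The benchmark.} In population $j$, take $f^*(z)=z_j/\beta$. Then $\Phi_{f^*}=\beta f^*$, so $B(f^*)=0$. Consider an LLM draft $y^i$. The vector $y^i-h$ has $i$th coordinate $-d$ if $i\ge1$. Its $j$th coordinate is $d$ if $j\in I$, and $-L$ otherwise. Its other coordinates are zero. Hence:
\[
\begin{array}{c|ccc}
&\Phi_{f^*}(y^i)-\Phi_{f^*}(h)&c(y^i,h)&c(h,y^i)\\\hline
j\in I&d&d&\le d\\
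j\notin I&-L&0&\le\max\{L,d\}
\end{array}
\]
By Lemma~\ref{lem:env}(i) and (iii), $f^*$ has leverage at most $L$ in the class of all detectors. If $2d\le L$, the rewriting cost is at most $L$.

Now raise all savings by $r\in[0,d]$. A user with $j\in I$ uses the LLM under $f^*$ only if $\sigma\xi_j+r\ge d$. Since $\Pr[j\in I]=L/(L+d)$,
\begin{equation}\label{eq:bench}
U_j^{+r}(f^*)\le\frac{d+Le^{-(d-r)/\sigma}}{L+d}.
\end{equation}

\paragraph{Parameter settings.} Take $\sigma=1$, $L=k$, $r=0$ and $n\ge1/\epsilon$, and let $d$ tend to $s=s(k)$. We have $k+s=e^s-1$ and $s+ke^{-s}=(1+s)(1-e^{-s})$. So the right side of \eqref{eq:bench} tends to $(1+s)e^{-s}=1/\rho(k)$. If $k\ge4$, then $e^{k/2}>1+3k/2$, so $2s<k$ and we may keep $2d\le k$.

For Theorem~\ref{thm:free}, fix $L$ and $r$, and take $d>r$. Letting $\sigma\to0$ and then $d\to r$, the right side of \eqref{eq:bench} tends to $(1+L/r)^{-1}$, while \eqref{eq:sym} continues to hold.\qed

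\subsection{Proof of Proposition~\ref{prop:B}}

Let $\cZ=\{o\}\cup[n]$ with $n\ge\max\{2,1/\epsilon\}$, and let $\cF$ contain all detectors. Every user has $h=o$. For each $i\in[n]$ there are two workflows, with outputs $o$ and $i$, and ties between them go to $o$. In population $j$, the two workflows of index $j$ have usage $0$ and value $0$. Those of index $i\ne j$ have usage $1$ and value $-\sigma\xi_i$. The savings are $\gamma=\sigma\xi_j$.

After subtracting $\gamma$, index $i$ has utility $-\sigma\xi_i-\beta\min\{f(o),f(i)\}$ in every population. So the populations are indistinguishable, and \eqref{eq:sym} holds as before.

In population $j$, let $f^*$ flag every output except $j$. Every detector has $\phi_f(0)\le0$ and $\phi_f(1)\ge-\beta-\min_{i\ne j}\sigma\xi_i$, and $f^*$ attains both bounds. So $f^*$ has leverage $0$ and $b_{f^*}=\beta$. LLM usage under $f^*$ requires $\sigma\xi_j\ge\beta$, which has probability $e^{-\beta/\sigma}$.\qed

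\subsection{Proof of Theorem~\ref{thm:hard}}

We use the following result \cite[Theorem 1.1]{Sve}. Assume the Unique Games Conjecture, and fix an integer $q\ge2$ and $\eta>0$. Given a directed acyclic graph on a vertex set $V$, it is NP-hard to distinguish between these cases:
\begin{itemize}[nosep]
\item \emph{Yes:} there are $q$ disjoint sets of at least $(1-\eta)|V|/q$ vertices each, such that the subgraph induced by all but one of them has no path on $q$ vertices.
\item \emph{No:} every induced subgraph on $\eta|V|$ vertices has a path on $|V|^{1-\eta}$ vertices.
\end{itemize}

\paragraph{Construction.} Let $s=s(k)$ and $q=\lfloor k/s\rfloor$. Since $2s<k$, we have $q\ge2$. Put $d=k/q\ge s$, $\beta=(q-1)d$ and $\cZ=V$. A user has $h$ uniform on $V$ and standard exponential savings. Besides the unaided workflow, they have the following workflows of usage $1$: one with output $y$ and value $0$ for each arc $h\to y$, and one with output $h$ and value $-d$. Then $B\equiv0$ and
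\[
p_f(1)=\min\Big\{d,\ \min_{h\to y}\beta\,[f(y)-f(h)]\Big\}\in[-\beta,d].
\]
So every detector has leverage at most $\beta+d=k$, and $U(f)=\E_h\min\{1,e^{-p_f(1)}\}$.

\paragraph{The yes case.} There is a set $S$ of at least $(1-\eta)(1-1/q)|V|$ vertices that induces no path on $q$ vertices. For $y\in S$, let $\lambda(y)\le q-2$ be the number of arcs on the longest path in $S$ ending at $y$. For $y\notin S$, let $\lambda(y)=q-1$. Take $f=\lambda/(q-1)$. Along every arc whose tail is in $S$, the penalty $\beta f$ increases by at least $d$. So $p_f(1)=d$ for $h\in S$, and
\[
\OPT\le u_0+\eta,\qquad\text{where } u_0=1/q+e^{-s}.
\]

\paragraph{The no case.} Fix any $f$, and let $S=\{h:p_f(1)>\eta\}$. Along every arc whose tail is in $S$, the penalty increases by more than $\eta$. So paths in $S$ have at most $\beta/\eta+1$ vertices. We may assume that $|V|$ exceeds any fixed constant, and then $|S|\le2\eta|V|$. Hence $U(f)\ge(1-2\eta)e^{-\eta}\ge1-3\eta$.

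\paragraph{The gap.} The function $t\mapsto t/(1+te^{-s})$ is $1$-Lipschitz on $t\ge0$, and $\rho(k)=(k+s)/(s+ke^{-s})$. Therefore
\[
\frac1{u_0}=\frac q{1+qe^{-s}}\ge\frac k{s+ke^{-s}}-1=\rho(k)-\frac s{s+ke^{-s}}-1>\rho(k)-2.
\]
Choose $\eta$ and $\epsilon$ so that $(\rho(k)-2)(u_0+\eta)+\epsilon<1-3\eta$. A detector with the stated guarantee then has usage bounded away from $1-3\eta$ from below in the yes case, whereas in the no case every detector has usage at least $1-3\eta$. Usage can be computed to any fixed precision in polynomial time, so this distinguishes the cases.\qed

\section{Proofs for Section~\ref{sec:attr}}

\begin{proof}[Proof of Proposition~\ref{prop:attr}]
The workflow $w$ chosen under $f$ is at least as good as submitting $h$, so
\[
\beta\,[f(z_f)-f(h)]\le v(w)+\gamma\alpha(w).
\]
Taking expectations gives $A(f;f)\le\Gamma/\beta$ for every $f$. By the definition of regret, $\frac1T\sum_\tau A(g;f_\tau)\le\Gamma/\beta+\Reg$ for every $g\in\cF$. The last claim follows from $A(1-g;f)=-A(g;f)$.
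\end{proof}

\end{document}
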